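\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Convergence Analysis of Stochastic Saddle Point Mirror Descent
-- A Bounded Variation View Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
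\maketitle

\begin{abstract}
Convex-concave saddle point problems with noisy gradients are often solved by
the Stochastic Saddle Point Mirror Descent (SSPMD) algorithm. Paul, Mahindrakar
and Kalaimani showed, through a projected differential inclusion, that its
iterates converge almost surely to the set of saddle points. We give an
elementary proof of their theorem under their hypotheses. The usual telescoping
estimate implies that the square of one gap function has finite expected total
variation along the iterates, and the theorem follows from Tonelli's theorem.
The proof uses neither a limiting dynamics nor any martingale convergence
theorem or maximal inequality. The same argument gives their neighborhood
convergence theorem for the zeroth-order (SZSPMD) algorithm, with no condition
on the Hessian of the mirror map.
\end{abstract}

\section{Introduction}

In a saddle point problem, one player minimizes a function while another
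maximizes it. Such problems arise in zero-sum games, constrained optimization
and adversarial learning, where only noisy gradients may be available.
Nemirovski, Juditsky, Lan and Shapiro \cite{NJLS} analyzed the SSPMD algorithm
in this setting and bounded the error of its averaged iterates. The behavior of
the iterates themselves, along a single run, needs a further argument.

Paul, Mahindrakar and Kalaimani \cite{PMK} supply one for nonsmooth
convex-concave problems satisfying a strictness condition. Their main result
\cite[Theorem 4]{PMK} is that the iterates converge almost surely to the set
$\cS$ of saddle points. To prove it, they construct viable solutions of a
projected differential inclusion in a Riemannian metric, analyze its stability,
compute a directional derivative of the mirror step, and apply the theory of
asymptotic pseudotrajectories \cite{BHS}. A further perturbation analysis treats
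the biased gradients of the SZSPMD algorithm \cite[Theorem 5]{PMK}. This
dynamical approach is continued in \cite{PSM,PB}.

The shortest alternative we know is the martingale method, which is mentioned in
\cite{PMK} and carried out for minimization by Nedi\'c and Lee \cite{NL}. After
the one-step mirror descent inequality, it has three stages. First, the
Robbins--Siegmund theorem \cite{RS}, which rests on Doob's convergence theorem,
shows that the Bregman divergence to each fixed solution converges almost
surely. Second, a subsequence converging to a solution is extracted. Third,
since that solution is random, the first conclusion is made simultaneous over
all solutions by a separability argument, as in \cite{CP}. One can instead treat
the squared distance to the solution set as an almost supermartingale
(cf.\ \cite{PP}). For smooth, strictly coherent saddle point problems, martingale
analyses are given in \cite{MLZ} and revisited in \cite{MAM}.

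We replace all three stages by one estimate, Lemma~\ref{lem:key}. It says that a
Lipschitz function $f\ge0$ tends to zero almost surely along the iterates $z_n$
whenever $\sum_n\alpha_n\E f(z_n)<\infty$, where $\alpha_n$ is the step size.
Statements of this kind are known. The deterministic one is due to Alber, Iusem
and Solodov \cite[Proposition 2]{AIS}. Mairal \cite[Lemma A.6]{Mairal} has a
stochastic version for increments bounded almost surely by a constant multiple
of $\alpha_n$, and Pischke \cite{Pischke} has one for increments controlled by
an i.i.d.\ sequence. The form we need follows from a theorem of Li and Milzarek
\cite[Theorem 2.1(ii)]{LM}, whose proof combines martingale convergence with an
analysis of oscillations. We claim no novelty for the statement. The
simplification lies in its proof: the increments of $f(z_n)^2$ are
\emph{absolutely} summable in expectation, so no almost sure cancellation of the
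noise has to be established. A related summation of increments is used for
convergence in mean in \cite[Corollary 4.12]{BCN}.

The contributions are as follows.
\begin{enumerate}
\item We prove the almost sure convergence of SSPMD \cite[Theorem 4]{PMK} using
one fixed saddle point, one telescoping sum and Tonelli's theorem
(Theorem~\ref{thm:main}). The whole argument consists of
Lemmas~\ref{lem:gap}--\ref{lem:key} and a few concluding lines.
\item We obtain the zeroth-order result \cite[Theorem 5]{PMK} from the same
three lemmas (Theorem~\ref{thm:bias}). The Lipschitz Hessian assumption of
\cite{PMK} is not needed.
\item We recover the continuous-time stability result \cite[Theorem 2]{PMK}
without an invariance principle (Theorem~\ref{thm:flow}). The discrete-time
proofs do not depend on it.
\end{enumerate}

\section{Notation and Math Preliminary}

\subsection{Notation}
We use the Euclidean norm. In finite dimensions, any other norm changes only the
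constants. We write $t_+=\max\{t,0\}$ and
$N_\epsilon(\mathcal C)=\{z:\dist(z,\mathcal C)\le\epsilon\}$. For a convex set
$\mathcal C$, the relative interior is $\ri\mathcal C$ and the normal cone at $z$
is $\mathcal N_{\mathcal C}(z)$.

\subsection{Math Preliminaries}
We need two textbook facts about a nonempty convex set
$\mathcal C\subseteq\R^d$ \cite[Theorems 6.2--6.4]{Rock}. First,
$\ri\mathcal C$ is nonempty and dense in $\mathcal C$. Second, if
$s\in\ri\mathcal C$ and $s'\in\mathcal C$, then
\begin{equation}
s=\theta s'+(1-\theta)s''\quad\text{for some } s''\in\mathcal C
\text{ and } \theta\in(0,1).
\label{eq:ri}
\end{equation}
The Bregman divergence of a differentiable convex function $R$ is
$\D(s,z)=R(s)-R(z)-\inprod{\nabla R(z)}{s-z}$. Expanding this definition gives
\begin{equation}
\inprod{\nabla R(w)-\nabla R(z)}{s-w}=\D(s,z)-\D(s,w)-\D(w,z).
\label{eq:three}
\end{equation}

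\section{Problem Statement}

Let $\cX\subseteq\R^p$ and $\cY\subseteq\R^q$ be nonempty, convex and compact.
Put $\cZ=\cX\times\cY$ and $d=p+q$. The problem is
\[
\min_{x\in\cX}\max_{\gamma\in\cY}L(x,\gamma),
\]
where $L$ is convex in $x$, concave in $\gamma$ and finite on $\cZ$. The set
$\cS$ of saddle points consists of those $(x^*,\gamma^*)\in\cZ$ for which
\begin{equation}
L(x^*,\gamma)\le L(x^*,\gamma^*)\le L(x,\gamma^*)
\quad\text{for all }(x,\gamma)\in\cZ.
\label{eq:saddle}
\end{equation}
The following hypotheses of \cite{PMK} are in force throughout.

\begin{assumption}\label{as:saddle}
$\cS$ is nonempty and compact. For each $(x,\gamma)\in\cZ\setminus\cS$, some
$(x^*,\gamma^*)\in\cS$ makes at least one inequality in \eqref{eq:saddle} strict.
\end{assumption}

\begin{assumption}\label{as:subg}
At every point of $\cZ$, the subdifferential $\partial_xL$ and the
superdifferential $\partial^+_\gamma L$ are nonempty, and their elements have
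norm at most a constant $G$.
\end{assumption}

\begin{assumption}\label{as:R}
The mirror map $R(x,\gamma)=R_x(x)+R_\gamma(\gamma)$ is differentiable near
$\cZ$. On $\cZ$ it is $\sigma$-strongly convex and has a Lipschitz gradient.
\end{assumption}

By Assumption~\ref{as:R} and compactness, $\D$ is built from bounded Lipschitz
functions by sums and products. It is therefore bounded and Lipschitz on
$\cZ\times\cZ$. Strong convexity means that
\begin{equation}
\D(s,z)\ge\tfrac{\sigma}{2}\norm{s-z}^2\qquad(s,z\in\cZ).
\label{eq:strong}
\end{equation}

For $z=(x,\gamma)$ and $s=(x',\gamma')$ in $\cZ$, define
\[
A(z)=\partial_xL(x,\gamma)\times\bigl(-\partial_\gamma^+L(x,\gamma)\bigr),
\qquad
\Delta(s,z)=L(x,\gamma')-L(x',\gamma).
\]
The first lemma shows that a single gap function $\Delta(s,\cdot)$ detects every
point outside $\cS$.

\begin{lemma}\label{lem:gap}
(i) For $s\in\cZ$, the function $\Delta(s,\cdot)$ is Lipschitz on $\cZ$, and
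$\inprod{g}{z-s}\ge\Delta(s,z)$ for all $z\in\cZ$ and $g\in A(z)$.

(ii) The set $\cS$ is convex and $\Delta\ge0$ on $\cS\times\cZ$. If
$s\in\ri\cS$ and $z\in\cZ\setminus\cS$, then $\Delta(s,z)>0$.
\end{lemma}

\begin{proof}
(i) For $g=(g_x,-g_\gamma)\in A(z)$ we have
\[
L(x,\gamma)-L(x',\gamma)\le\inprod{g_x}{x-x'},\qquad
L(x,\gamma')-L(x,\gamma)\le\inprod{-g_\gamma}{\gamma-\gamma'}.
\]
These inequalities show that $L$ is $G$-Lipschitz in each variable on $\cZ$, and
their sum is the stated bound.

(ii) By \eqref{eq:saddle}, $s\in\cS$ if and only if $\Delta(s,z)\ge0$ for all
$z\in\cZ$. Since $\Delta$ is concave in $s$, the set $\cS$ is convex. Let
$s\in\ri\cS$ and $z\notin\cS$. Assumption~\ref{as:saddle} gives $s'\in\cS$ with
$\Delta(s',z)>0$. By \eqref{eq:ri} and concavity,
$\Delta(s,z)\ge\theta\Delta(s',z)+(1-\theta)\Delta(s'',z)>0$.
\end{proof}

\begin{remark}
An arbitrary saddle point would not do. For $L(x,\gamma)=x\gamma$ on $[0,1]^2$,
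we have $\cS=\{0\}\times[0,1]$ and Assumption~\ref{as:saddle} holds, yet
$\Delta((0,0),\cdot)\equiv0$. Choosing $s\in\ri\cS$ parallels the familiar
choice of an equilibrium of maximal support in a matrix game, as in \cite{MPP}.
\end{remark}

\section{Projected Dynamical System in Non-Euclidean Domain}

This section is not used later. In it, $R$ is twice continuously differentiable.
The continuous-time saddle point mirror descent dynamics of \cite{PMK} is
\begin{equation}
\nabla^2R(z)\,\dot z\in-A(z)-\mathcal N_{\cZ}(z).
\label{eq:flow}
\end{equation}
A solution is a locally absolutely continuous curve $z:[0,\infty)\to\cZ$ that
satisfies \eqref{eq:flow} almost everywhere.

\begin{theorem}[{\cite[Theorem 2]{PMK}}]\label{thm:flow}
Each saddle point is Lyapunov stable for \eqref{eq:flow}, and each solution
converges to $\cS$.
\end{theorem}

\begin{proof}
Let $s\in\cS$. Since $\inprod{\eta}{z-s}\ge0$ for
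$\eta\in\mathcal N_\cZ(z)$, Lemma~\ref{lem:gap} gives, almost everywhere,
\[
\frac{d}{dt}\D(s,z)=\inprod{\nabla^2R(z)\dot z}{z-s}\le-\Delta(s,z)\le0.
\]
Hence $\frac\sigma2\norm{z(t)-s}^2\le\D(s,z(0))$. The right side tends to zero
as $z(0)\to s$, which proves stability. Now take $s\in\ri\cS$. Since
$\int_0^\infty\Delta(s,z(t))\,dt<\infty$ and $\cZ$ is compact, there are times
$t_k\to\infty$ with $z(t_k)\to\bar z$ and $\Delta(s,\bar z)=0$. Thus
$\bar z\in\cS$. The function $\D(\bar z,z(t))$ is then nonincreasing and tends
to zero along $t_k$, so $z(t)\to\bar z$.
\end{proof}

\section{SSPMD Algorithm}

The algorithm starts from $z_0\in\cZ$. At $z_n=(x_n,\gamma_n)$, an oracle returns
estimates $G_x(n)$ and $G_\gamma(n)$ of a subgradient and a supergradient. With
$H_n=(G_x(n),-G_\gamma(n))$, the update is
\begin{equation}
z_{n+1}=\argmin_{z\in\cZ}\bigl\{\alpha_n\inprod{H_n}{z}+\D(z,z_n)\bigr\}.
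\label{eq:alg}
\end{equation}
Equivalently, $z_{n+1}=\nabla\bar R^*(\nabla R(z_n)-\alpha_nH_n)$, where
$\bar R^*$ is the conjugate of $R$ restricted to $\cZ$. The two components of
this formula are the primal and dual updates of \cite{PMK}.

Let $\cF_n=\sigma(z_0,\dots,z_n)$ and $\E_n=\E[\,\cdot\mid\cF_n]$. As in
\cite{PMK}, we assume the following from now on.

\begin{assumption}\label{as:moment}
For some constant $K$ and all $n$, $\E_n\norm{H_n}^2\le K$ a.s.
\end{assumption}

\begin{assumption}\label{as:step}
The step sizes are positive numbers with $\sum_n\alpha_n=\infty$ and
$\sum_n\alpha_n^2<\infty$.
\end{assumption}

We first record the standard one-step estimates (cf.\ \cite{NJLS}).

\begin{lemma}\label{lem:step}
On every sample path and for every $s\in\cZ$,
\begin{align}
\norm{z_{n+1}-z_n}&\le\alpha_n\norm{H_n}/\sigma,\label{eq:move}\\
\D(s,z_{n+1})-\D(s,z_n)&\le-\alpha_n\inprod{H_n}{z_n-s}
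+\alpha_n^2\norm{H_n}^2/\sigma.\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
The optimality condition for \eqref{eq:alg} is
$\inprod{\alpha_nH_n+\nabla R(z_{n+1})-\nabla R(z_n)}{s-z_{n+1}}\ge0$.
By \eqref{eq:three}, it reads
\[
\D(s,z_{n+1})+\D(z_{n+1},z_n)\le\D(s,z_n)-\alpha_n\inprod{H_n}{z_n-s}
+\alpha_n\inprod{H_n}{z_n-z_{n+1}}.
\]
Taking $s=z_n$ and using \eqref{eq:strong} gives \eqref{eq:move}. For
\eqref{eq:descent}, drop $\D(z_{n+1},z_n)\ge0$ and bound the last term by
\eqref{eq:move}.
\end{proof}

The next lemma is the only passage from expectations to sample paths.

\begin{lemma}\label{lem:key}
Let $f:\cZ\to[0,\infty)$ be Lipschitz. If $\sum_n\alpha_n\E f(z_n)<\infty$, then
$f(z_n)\to0$ a.s.
\end{lemma}

\begin{proof}
Put $u_n=f(z_n)$ and $h_n=|u_{n+1}-u_n|$. By \eqref{eq:move} and
Assumption~\ref{as:moment}, $\E_nh_n^2\le C^2\alpha_n^2$ for a constant $C$, and
hence $\E_nh_n\le C\alpha_n$. Since $|u_{n+1}^2-u_n^2|\le2u_nh_n+h_n^2$ and
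$u_n$ is $\cF_n$-measurable, Tonelli's theorem gives
\[
\E\sum_n\Bigl(|u_{n+1}^2-u_n^2|+\alpha_nu_n\Bigr)
\le(2C+1)\sum_n\alpha_n\E u_n+C^2\sum_n\alpha_n^2<\infty.
\]
So, almost surely, $u_n^2$ converges and $\sum_n\alpha_nu_n<\infty$. As
$\sum_n\alpha_n=\infty$, the limit is zero.
\end{proof}

\begin{remark}
The increments of $u_n$ are of order $\alpha_n$, which is not summable. Squaring
multiplies them by $u_n$, and $\sum_n\alpha_nu_n$ is exactly the series that the
descent inequality controls.
\end{remark}

\subsection{Convergence Analysis of SSPMD Algorithm with Unbiased Oracle}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 4]{PMK}}]\label{thm:main}
Under Assumptions~\ref{as:saddle}--\ref{as:step}, suppose that
$\E_nH_n\in A(z_n)$ a.s.\ for every $n$. Then $\dist(z_n,\cS)\to0$ almost surely.
\end{theorem}

\begin{proof}
Fix $s\in\ri\cS$. By Lemma~\ref{lem:gap}, the function $f=\Delta(s,\cdot)$ is
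Lipschitz, nonnegative and positive outside $\cS$, and
$\E_n\inprod{H_n}{z_n-s}\ge f(z_n)$. Taking expectations in \eqref{eq:descent}
gives
\[
\alpha_n\E f(z_n)\le\E\,\D(s,z_n)-\E\,\D(s,z_{n+1})+K\alpha_n^2/\sigma.
\]
Summing over $n$ shows that $\sum_n\alpha_n\E f(z_n)<\infty$, so $f(z_n)\to0$
a.s.\ by Lemma~\ref{lem:key}. On this event every cluster point of $(z_n)$ is a
zero of $f$, and so lies in $\cS$. Since $\cZ$ is compact,
$\dist(z_n,\cS)\to0$.
\end{proof}

\subsection{Convergence Analysis of SZSPMD Algorithm}

When $L$ is differentiable but only its values are available, the SZSPMD
algorithm uses the Gaussian estimator of Nesterov and Spokoiny \cite{NS}:
\begin{equation}
\bigl(G_x(n),G_\gamma(n)\bigr)=\frac{L(z_n+\mu_nW_n)-L(z_n)}{\mu_n}\,W_n.
\label{eq:gauss}
\end{equation}
Here $(\mu_n)$ is a bounded sequence of positive numbers, and $W_n$ is a standard
normal vector in $\R^d$ independent of $\cF_n$. The analysis in \cite{PMK} takes
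two properties of this estimator from \cite{NS}: a bounded conditional second
moment, which is Assumption~\ref{as:moment}, and a bias of order $\mu_n$. We
state the theorem for an arbitrary biased oracle, and verify both properties in
Corollary~\ref{cor:gauss}.

The proof uses the squared excess of a Lyapunov function over a threshold. A
device of this kind is used for almost supermartingales by Liu, Xie and Zhang
\cite{LXZ}.

\begin{theorem}[{cf.\ \cite[Theorem 5]{PMK}}]\label{thm:bias}
Under Assumptions~\ref{as:saddle}--\ref{as:step}, for every $\epsilon>0$ there is
$B>0$, depending only on $\epsilon$, $L$, $R$ and $\cZ$, with the following
property. Suppose that, for all $n$ beyond some deterministic index,
\[
\E_nH_n=g_n+b_n,\qquad g_n\in A(z_n),\qquad\norm{b_n}\le B\qquad\text{a.s.}
\]
Then, almost surely, there is $n_0$ such that $z_n\in N_\epsilon(\cS)$ for all
$n\ge n_0$.
\end{theorem}

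\begin{proof}
Let $r=\sigma\epsilon^2/4$. Since $\ri\cS$ is dense in $\cS$, the relatively open
sets $\{z\in\cZ:\D(s,z)<r\}$ with $s\in\ri\cS$ cover $\cS$. By compactness, there
is a finite set $P\subseteq\ri\cS$ such that
\[
V(z):=\min_{s\in P}\D(s,z)<r\quad\text{for all }z\in\cS.
\]
The compact set $\{z\in\cZ:V(z)\ge r\}$ does not meet $\cS$. By
Lemma~\ref{lem:gap}, there is $c>0$ such that $\Delta(s,z)\ge2c$ whenever
$s\in P$ and $V(z)\ge r$. Choose $B>0$ with $B\diam\cZ\le c$.

We apply Lemma~\ref{lem:key} to the Lipschitz function $f=(V-r)_+$. Put
$u_n=f(z_n)$. Fix an ordering of $P$, and let $s_n$ be its first element
attaining $V(z_n)$, so that $s_n$ is $\cF_n$-measurable. Set
$\delta_n=\D(s_n,z_{n+1})-\D(s_n,z_n)$. Then
$V(z_{n+1})-r\le V(z_n)+\delta_n-r\le u_n+\delta_n$, and therefore
\begin{equation}
u_{n+1}^2\le u_n^2+2u_n\delta_n+\delta_n^2.
\label{eq:square}
\end{equation}
Since $\D$ is Lipschitz, \eqref{eq:move} gives $\E_n\delta_n^2\le C_1\alpha_n^2$
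for a constant $C_1$. For $n$ beyond the given index, \eqref{eq:descent} and
Lemma~\ref{lem:gap}(i) give, on the event $\{u_n>0\}$,
\[
\E_n\delta_n\le-\alpha_n\bigl(\Delta(s_n,z_n)-B\diam\cZ\bigr)+K\alpha_n^2/\sigma
\le-c\alpha_n+K\alpha_n^2/\sigma.
\]
Taking expectations in \eqref{eq:square}, with
$C_2=C_1+2(K/\sigma)\max_\cZ f$, we obtain
\[
2c\,\alpha_n\E u_n\le\E u_n^2-\E u_{n+1}^2+C_2\alpha_n^2.
\]
Hence $\sum_n\alpha_n\E u_n<\infty$, and $u_n\to0$ a.s.\ by Lemma~\ref{lem:key}.
Almost surely, then, for all large $n$,
\[
\tfrac\sigma2\dist(z_n,\cS)^2\le V(z_n)\le2r=\tfrac\sigma2\epsilon^2.\qedhere
\]
\end{proof}

The query points in \eqref{eq:gauss} leave $\cZ$, so moment bounds for the
estimator need a hypothesis on $L$ outside $\cZ$. We use the smoothness
hypothesis of \cite{NS}.

\begin{corollary}\label{cor:gauss}
Let Assumptions~\ref{as:saddle}--\ref{as:R} and \ref{as:step} hold, let
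$\nabla L$ be $\rho$-Lipschitz on $\R^d$, and use the oracle \eqref{eq:gauss}.
For every $\epsilon>0$ there is $\bar\mu>0$ such that, if
$\limsup_n\mu_n<\bar\mu$, then almost surely $z_n\in N_\epsilon(\cS)$ for all
large $n$. If $\mu_n\to0$, then $\dist(z_n,\cS)\to0$ almost surely.
\end{corollary}

\begin{proof}
By Taylor's formula, the right side of \eqref{eq:gauss} equals
$\inprod{\nabla L(z_n)}{W_n}W_n+e_n$, where
$\norm{e_n}\le\frac12\rho\mu_n\norm{W_n}^3$. Gaussian moments are finite, and
$\nabla L(z_n)$ and $\mu_n$ are uniformly bounded, so Assumption~\ref{as:moment}
holds. Since $\E[W_nW_n^\top]=I_d$, the first term has conditional mean
$\nabla L(z_n)$. Thus $\norm{b_n}\le\frac12\rho\mu_n\E\norm{W_0}^3$, and
Theorem~\ref{thm:bias} gives the first assertion. For the second, apply the first
with $\epsilon=1,\frac12,\frac13,\dots$
\end{proof}

\section{Conclusion and Future Direction}

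The almost sure convergence of SSPMD to the saddle set follows from the usual
estimate in expectation, because the squared gap has finite total variation along
the iterates. The same observation handles the bias of SZSPMD. As in \cite{PMK},
the discrete-time conclusions concern the distance to $\cS$. In the unbiased
case, the martingale method also yields convergence to a single random saddle
point, which is not asserted in \cite{PMK} or here. Lemma~\ref{lem:key} makes no
assumption on the conditional mean of the oracle, so it is natural to ask whether
it can also shorten the analysis under Markov noise in \cite{PB}.

\end{document}
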